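\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\h}{\bm{h}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Exact Rate and the Basin of Attraction of the RAAR Algorithm
for Phase Retrieval from Deterministic Illuminations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Fourier-domain RAAR algorithm for a fixed number $L$ of diffraction
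patterns produced by deterministic quadratic phase shifts. Li and Zhou obtained
local convergence with an unspecified rate in an unspecified neighborhood. For
every $L\geq3$ and all but a vanishing fraction of complex objects, we find the
exact limit of the spectral gap as the number of pixels grows, and with it the
exact rate for every relaxation parameter $\beta\in[1/2,1)$. The best parameter is
$L/(2L-2)$, with rate $(1+1/\sqrt{L-1})/2$. When $L$ exceeds an absolute constant
and $\beta$ lies in an interval containing the best parameter, the algorithm
converges from every point of a ball of constant relative radius and is stable
under noise. A spectral initialization falls in this ball.
\end{abstract}

\section{Introduction}

In diffraction imaging, crystallography and astronomy, a detector records the
magnitude of a wave and loses its phase. Phase retrieval is the task of
reconstructing the object from such data. It is usually solved by iterative
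projection methods, among them error reduction (ER), hybrid input-output
(HIO)~\cite{Fienup} and relaxed averaged alternating reflections
(RAAR)~\cite{Luke}. A survey is given in~\cite{FS}.

Two questions arise for any such method. The first is how fast it converges near
the solution. Chen and Fannjiang~\cite{CF} showed that the answer for the
Douglas--Rachford algorithm is governed by a singular value $\sigma_2$, and proved
$\sigma_2<1$ for oversampled patterns with a random mask. ER is treated
in~\cite{CFL}. Li and Zhou~\cite{LZ} replaced the random mask by deterministic
quadratic phase shifts, which occur naturally in Fresnel diffraction. Their main
theorem states that RAAR converges locally at some geometric rate if $\sigma_2<1$,
a condition they verify for almost all objects. Later work gave local convergence
under metric subregularity~\cite{LM} and near local saddles~\cite{Chen}. The best
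parameter is known as a function of the gap, both for a related
splitting~\cite{FZ} and for RAAR applied to two subspaces~\cite{SL}. These results
do not determine the size of the gap. Its positivity comes from the factorization
of polynomials, which allows the rate to tend to one as the number $n$ of pixels
grows.

The second question is how close the initial guess has to be. For ER with
independent Gaussian measurements, Waldspurger~\cite{Wald} obtained a basin of
constant relative radius. For diffraction patterns, the strongest guarantees we
know use random masks whose number grows with $n$: $O(\log^4n)$ for Wirtinger
flow~\cite{CLS}, and $O(\log n)$ for lifted and overparameterized
methods~\cite{HL,CJWX}. They hold for each fixed object. A few specially designed
deterministic masks also suffice for algebraic or convex recovery, under
conditions on the object~\cite{CESV,JEH}.

We answer both questions for a bounded number $L$ of deterministic quadratic phase
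shifts and for all but a vanishing fraction of objects. Theorem~\ref{thm:rate}
shows that $\sigma_2^2$ tends to $1/2+\sqrt{L-1}/L$, and gives the exact rate of
RAAR from three patterns on, without oversampling. Theorem~\ref{thm:basin} gives,
for $L$ above an absolute constant, a basin and a noise bound independent of $n$.
The main difficulty is that all patterns are functions of the same object, and the
apparatus supplies no randomness. The closest work in this respect is that of
Dudeja and Bakhshizadeh~\cite{DB}, who treat a Gaussian signal, a randomly
subsampled Hadamard matrix and matrix products of fixed length. Like them we expand
in the weak correlations between measurements. To control the extreme eigenvalue,
we need products of length much larger than $\log n$.

Section~\ref{sec:setup} describes the measurements and the expansion.
Section~\ref{sec:raar} recalls the algorithm and states the two theorems. They are
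proved in Sections~\ref{sec:gap} and~\ref{sec:basin}, and
Section~\ref{sec:conclusion} says what remains open.

\section{Measurement setup and preliminaries}\label{sec:setup}

\subsection{Structured illumination}

The object $\x_0\in\C^n$ lives on the grid $\{0,\dots,N-1\}^\nu$, where $N$ is odd
and $n=N^\nu$. For images, $\nu=2$. With $\Phi$ the unitary discrete Fourier
transform on this grid, put
\begin{equation}\label{eq:model}
 A_l\x=\Phi\bigl(x(\bm n)\exp(id_l\,\bm n\cdot\bm n)\bigr),\qquad
 d_l=d_0+\frac{2\pi a_l}{N},\qquad l=1,\dots,L .
\end{equation}
Here $L\geq2$, $d_0\in\R$, and the $a_l$ are integers whose pairwise differences
are coprime to $N$. One may take $a_l=l$ if $N$ has no prime factor below $L$. For
$L=3$ this allows every odd $N$. Let $m=Ln$, let $G\in\C^{m\times n}$ be the stack
of the unitary matrices $A_l$, and set
\[
 A=G/\sqrt L,\qquad \y_0=A\x_0,\qquad \bm b=|\y_0|,\qquad X=G\x_0,\qquad U=GG^*-I .
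\]
Then $A^*A=I$, and $\bm b$ is the data. The $m$ indices fall into $L$
\emph{blocks}, one for each pattern. The matrix $U$ is Hermitian, with zero diagonal
blocks and off-diagonal blocks $A_lA_{l'}^*$.

Throughout, $L$ and $\nu$ are fixed and $N\to\infty$. A property holds \emph{for
most objects} if the fraction of the unit sphere of $\C^n$ on which it holds tends
to one, uniformly in $d_0$ and the $a_l$. Our theorems are invariant under scaling,
so in the proofs $\x_0$ is a standard complex Gaussian vector, and ``w.h.p.'' means
with probability tending to one. We write $\xi$ for a standard complex Gaussian
variable and $\norm F_2^2=\E|F(\xi)|^2$. Each $X_j$ has the law of $\xi$, the $X_j$
in one block are independent, $\E XX^*=I+U$, and $\norm{\x_0}^2/n\to1$ in
probability. Unless stated otherwise, $C$ denotes an absolute constant.

\subsection{Preliminaries}

The first lemma contains the classical fact that chirps give mutually unbiased
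bases~\cite{WF}.

\begin{lem}\label{lem:gauss}
For $l\neq l'$, both $A_lA_{l'}^*$ and $\sqrt n$ times its entrywise square are
unitary matrices with all entries of modulus $n^{-1/2}$.
\end{lem}
\begin{proof}
Let $e(s)=\exp(2\pi is/N)$ and $4(a_l-a_{l'})a'\equiv1\pmod N$. Completing the
square in the Gauss sum, the $(\bm\omega,\bm\omega')$ entry of $A_lA_{l'}^*$ is a
unimodular constant times $n^{-1/2}e(-a'|\bm\omega-\bm\omega'|^2)$. If $c$ is
coprime to $N$, the matrix $n^{-1/2}e(c|\bm\omega-\bm\omega'|^2)$ differs from the
unitary matrix $n^{-1/2}e(-2c\,\bm\omega\cdot\bm\omega')$ by diagonal unitary
factors. Take $c=-a'$ and $c=-2a'$.
\end{proof}

For a polynomial $F$ in $w,\bar w$, let
$\widehat F(p,p')=\E\,\partial^p\bar\partial^{p'}F(\xi)$. This is the inner product
of $F$ with a complex Hermite polynomial of norm $\sqrt{p!\,p'!}$, so it extends to
measurable $F$ of polynomial growth, and
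$|\widehat F(p,p')|\leq\sqrt{p!\,p'!}\,\norm F_2$. It vanishes if $F$ is even and
$p+p'$ is odd, or if $F$ is odd and $p+p'$ is even. Gaussian integration by parts
gives
\begin{equation}\label{eq:ibp}
\begin{aligned}
 \widehat{wF}(p,p')&=\widehat F(p,p'+1)+p\,\widehat F(p-1,p'),\\
 \widehat{\bar wF}(p,p')&=\widehat F(p+1,p')+p'\widehat F(p,p'-1).
\end{aligned}
\end{equation}
The next lemma is the complex form of the multivariate Mehler formula.

\begin{lem}\label{lem:mehler}
Let $j_1,\dots,j_q$ be distinct, $q<\sqrt n$, and let $F_1,\dots,F_q$ have
polynomial growth. Then
\[
 \E\prod_\alpha F_\alpha(X_{j_\alpha})
 =\sum_\mu c(\mu)\prod_{\alpha\neq\alpha'}U_{j_\alpha j_{\alpha'}}^{\mu_{\alpha\alpha'}},
 \qquad
 c(\mu)=\frac{\prod_\alpha\widehat F_\alpha(p_\alpha,p'_\alpha)}
 {\prod_{\alpha\neq\alpha'}\mu_{\alpha\alpha'}!},
\]
where $\mu$ runs over arrays of nonnegative integers,
$p_\alpha=\sum_{\alpha'}\mu_{\alpha\alpha'}$ and
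$p'_\alpha=\sum_{\alpha'}\mu_{\alpha'\alpha}$. With $|\mu|$ the sum of the entries,
$|c(\mu)|\leq q^{|\mu|}\prod_\alpha\norm{F_\alpha}_2$. The series converges
absolutely.
\end{lem}
\begin{proof}
Both $\prod p_\alpha!/\prod\mu_{\alpha\alpha'}!$ and
$\prod p'_\alpha!/\prod\mu_{\alpha\alpha'}!$ are products of multinomial
coefficients, and are at most $q^{|\mu|}$. This gives the bound. Convergence follows
from $|U_{jj'}|\leq n^{-1/2}$. For polynomials, Wick's formula says that the
expectation is obtained by applying
$\exp(\sum U_{j_\alpha j_{\alpha'}}\partial_\alpha\bar\partial_{\alpha'})$ and then
averaging over independent variables, which is the identity. Both sides are
continuous in each $F_\alpha$ for the Gaussian $L^{2q}$ norm, in which polynomials
are dense.
\end{proof}

Let $\Gamma$ be a directed multigraph without loops or isolated nodes. We call its
nodes \emph{positions} and its edges \emph{steps}, and consider
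\[
 Z=\sum_{(j_s)}\ \prod_{\text{steps }(s,s')}U_{j_sj_{s'}}\prod_s g_s(X_{j_s}),
\]
where each $j_s$ may be restricted to a given block. To compute $\E Z$, group the
positions with equal indices into $q$ \emph{vertices} and record the block of each
vertex. Then apply Lemma~\ref{lem:mehler} with $F_\alpha=\prod_{s\in\alpha}g_s$,
drawing $\mu_{\alpha\alpha'}$ \emph{Gaussian edges} from $\alpha$ to $\alpha'$. A
\emph{diagram} is a choice of the partition, the blocks and $\mu$ in which every
edge joins different blocks. Other choices contribute zero. A diagram contributes
$c(\mu)\mathcal I$, where $\mathcal I$ is the sum, over distinct indices in the
recorded blocks, of the product of the edge factors. Taking absolute values,
\begin{equation}\label{eq:trivial}
 |\mathcal I|\leq n^{\sum_\alpha(1-\deg(\alpha)/4)} .
\end{equation}

\begin{lem}\label{lem:fixed}
Fix $\Gamma$ and functions $g_s$ of polynomial growth such that
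$\widehat g_s(p,p')=0$ whenever $\deg_\Gamma(s)+p+p'<4$. If $\Gamma$ has $e$
positions of degree one, then $\E Z=O(n^{e/4})$.
\end{lem}
\begin{proof}
If $c(\mu)\neq0$, a vertex of degree less than four has at least two positions, and
their degrees in $\Gamma$ are $(1,1)$, $(1,2)$ or $(1,1,1)$. So \eqref{eq:trivial}
gives $|\mathcal I|\leq n^{e/4}$. There are $O(1)$ diagrams with $|\mu|\leq2q$. The
others have $|c(\mu)\mathcal I|=O(q^{|\mu|}n^{q-|\mu|/2})$ and sum to $O(1)$.
\end{proof}

\section{Convergence of the RAAR algorithm}\label{sec:raar}

\subsection{Notation}

We write $\sgn w=w/|w|$, with $\sgn0=0$, and
$\dist(\x,\x')=\min_{|c|=1}\norm{c\x-\x'}$. Let $\x_0^\perp=\{\h:\x_0^*\h=0\}$.
Almost surely $b_{\min}=\min_jb_j>0$. The quantity in the hypothesis of~\cite{LZ} is
\[
 \sigma_2=\max\{\norm{\im(B\h)}:\ \norm\h=1,\ \im(\x_0^*\h)=0\},\qquad
 B=\diag(\overline{\sgn\y_0})A .
\]

\subsection{The algorithm in the Fourier domain}

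Let $P_1=AA^*$, $Q=I-P_1$ and $P_2\y=\bm b\circ\sgn\y$. The RAAR iteration is
$\y_{k+1}=\mathcal R_\beta(\y_k)$, $\x_k=A^*\y_k$, $k\geq1$, where
\begin{equation}\label{eq:raar}
 \mathcal R_\beta=\beta\bigl(I+P_1(2P_2-I)\bigr)-(2\beta-1)P_2
 =\beta Q+\bigl(P_1-(2\beta-1)Q\bigr)P_2 .
\end{equation}
It commutes with multiplication by a global phase. For $\beta=1/2$ and
$\y_1=A\x_1$ it is ER, and for $\beta=1$ it is the Douglas--Rachford algorithm.

\subsection{Rate and basin of attraction}

For $1/2\leq\beta<1$ and $0\leq t<1$, let $\rho(\beta,t)$ be the largest of $\beta$
and the moduli of the two roots of
\begin{equation}\label{eq:char}
 z^2-(1-\beta+2\beta t)z+\beta t=0 .
\end{equation}
We shall see that $\rho(\beta,t)<1$. Put
\[
 t_L=\frac12+\frac{\sqrt{L-1}}{L},\qquad \rho_L(\beta)=\rho(\beta,t_L),\qquad
 \beta_L=\frac{L}{2L-2}.
\]

\begin{theorem}[Exact rate]\label{thm:rate}
Let $L\geq3$, $1/2\leq\beta<1$ and $0<\epsilon<1-\rho_L(\beta)$. For most objects
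the following hold.
\begin{itemize}
\item[(a)] $|\sigma_2^2-t_L|\leq\epsilon$.
\item[(b)] If $\dist(\y_1,\y_0)\leq\norm{\x_0}/(n\log n)$, then for all $k$
\[
 \dist(\x_k,\x_0)\leq\dist(\y_k,\y_0)
 \leq C_\epsilon\,(\rho_L(\beta)+\epsilon)^{k-1}\dist(\y_1,\y_0),
\]
where $C_\epsilon$ depends only on $\epsilon$. With $\rho_L(\beta)-\epsilon$ as the
rate, the second inequality fails for every constant and every neighborhood of
$\y_0$.
\end{itemize}
The function $\rho_L$ has its unique minimum at $\beta_L$, and
\[
 \rho_L(\beta_L)=\frac12\Bigl(1+\frac1{\sqrt{L-1}}\Bigr).
\]
The upper bounds in (a) and (b) remain true if all patterns are oversampled by a
fixed integer factor in each direction.
\end{theorem}

\begin{theorem}[Basin of constant radius]\label{thm:basin}
There are absolute constants $L_0$, $r_0>0$ and $\beta_0>1/2$ such that, for
$L\geq L_0$, we have $\beta_L\leq\beta_0$ and the following hold for most objects.
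\begin{itemize}
\item[(a)] Run RAAR with any $\beta\in[1/2,\beta_0]$, any nonnegative data
$\tilde{\bm b}$ in place of $\bm b$, and $\y_1=A\x_1$. If
$\dist(\x_1,\x_0)+50\norm{\tilde{\bm b}-\bm b}\leq r_0\norm{\x_0}$, then for all $k$
\[
 \dist(\x_k,\x_0)\leq0.98^{\,k-1}\dist(\x_1,\x_0)+50\norm{\tilde{\bm b}-\bm b}.
\]
\item[(b)] Let $\x_1$ be an eigenvector of norm $\norm{\bm b}$ for the largest
eigenvalue of
\begin{equation}\label{eq:init}
 A^*\diag\bigl(\sgn(mb_j^2/\norm{\bm b}^2-\log2)\bigr)A .
\end{equation}
Then $\dist(\x_1,\x_0)\leq r_0\norm{\x_0}$, so (a) applies with exact data.
\end{itemize}
\end{theorem}

\begin{remark}
For three patterns, the rates at $\beta=0.5,\ 0.75,\ 0.8,\ 0.9$ are about
$0.971,\ 0.854,\ 0.882,\ 0.935$. Without oversampling, three patterns are necessary
for a gap independent of $n$, since $t_2=1$ in Proposition~\ref{prop:gap} below.
Some objects must be excluded, whatever phase masks are used. Indeed, if
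$\x_0=\bm e_1+c\bm e_2$ and $\h=\bm e_1-c\bm e_2$, with $|c|=1$ and $b_{\min}>0$,
then $\x_0^*\h=0$ and $\re(B\h)=0$, so $\sigma_2=1$.
\end{remark}

\section{Spectral gap and the proof of Theorem~\ref{thm:rate}}\label{sec:gap}

We estimate high powers of a non-backtracking matrix from which the known
eigenvector has been subtracted. This strategy comes from the theory of random
regular graphs~\cite{Bordenave}. Define the Hermitian matrix $V$ by
\[
 V_{jj'}=U_{jj'}-n^{-1}X_j\overline{X_{j'}}
\]
if $j,j'$ are in different blocks, and by $V_{jj'}=0$ otherwise.

\begin{lem}\label{lem:nb}
Let $f$ be even, with $|f|=1$ almost everywhere and $\E f(\xi)=0$. Let
$D=\diag(f(X_j))$ and $\epsilon>0$. Then w.h.p.\ every real $\theta$ for which
$DV\bm g=\theta\bm g$ or $D\overline{V\bm g}=\theta\bm g$ has a nonzero solution
satisfies $|\theta|\leq(1+\epsilon)\sqrt{L-1}$.
\end{lem}
\begin{proof}
Let $k=\lfloor\log^2n\rfloor$. Iterating either equation gives
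$|\theta|^k\leq\norm W_F$ for a product $W=V_1D_1V_2\cdots D_{k-1}V_k$ with fixed
choices $V_s\in\{V,V^T\}$ and $D_s\in\{D,\overline D\}$. By Markov's inequality it
suffices to prove, for large $n$, that
\begin{equation}\label{eq:moment}
 \E\tr WW^*\leq n^2(L-1)^k .
\end{equation}

\emph{Step 1: diagrams.} The trace is a sum over a cycle of $2k$ positions. The
\emph{special} positions $0$ and $k$ carry the function $1$, and the others carry
$f$ or $\bar f$. Split each factor $V_{jj'}$ into its two terms. A step is
\emph{solid} if we take $U_{jj'}$. It is \emph{dashed} if we take
$-n^{-1}X_j\overline{X_{j'}}$. In that case its edge factor is $n^{-1}$, and the
functions at its two ends are multiplied by $w$ and $\bar w$. A diagram now includes
the set of dashed steps, and contributes
$(-1)^{\#\text{dashed}}c(\mu)\mathcal I$. Give weight two to dashed steps and weight
one to the other edges, and count degrees with these weights. Then
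\eqref{eq:trivial} still holds.

A vertex with at least two positions has degree at least four. The same holds, when
$c(\mu)\neq0$, for a vertex with one nonspecial position. If it has no dashed step,
its function is even and centered, so it needs two Gaussian edges. If it has one,
its function is odd, so it needs one. We therefore keep only the diagrams in which
all vertices without special positions have degree at least four. Put
$e_1=\sum_\alpha(\deg(\alpha)-4)_+$. All degrees are at least two, so the right side
of \eqref{eq:trivial} is at most $n^{1-e_1/4}$.

A vertex is \emph{regular} if it has degree four and no special position. It is
either a \emph{single}, with one position, or a \emph{double}, with two positions,
four solid steps and no other edge. The edges between two adjacent vertices form a
\emph{link}. A link between regular vertices is \emph{flat} if it is one dashed step
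or a pair $U_{jj'}U_{j'j}$. In both cases its factor is $n^{-1}$. It is
\emph{oscillating} if it is one edge $U_{jj'}$ or a pair $U_{jj'}^2$. Let $e_2$ be
the number of oscillating links.

\emph{Step 2: cancellation.} Call a step \emph{neutral} if it belongs to a flat link
between two singles. Two singles share at most one step. So a neutral step is either
dashed, or solid and accompanied by the reversed Gaussian edge. Exchange these two
possibilities at the first neutral step. This preserves the degrees, the set of
neutral steps, the factorials in $c(\mu)$ and the sum $\mathcal I$. It is thus an
involution, and it reverses the sign.

It also preserves $c(\mu)$. Consider the end at which the dashed step supplies the
factor $w$. Let $F$ be the function there without this factor, and let $(p,p')$
count the Gaussian edges there outside the link. The exchange replaces
$\widehat{wF}(p,p')$ by $\widehat F(p,p'+1)$. By \eqref{eq:ibp} these differ by
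$p\widehat F(p-1,p')$. If the other step at this vertex is dashed, then $p=p'=0$. If
it is solid, then $p+p'=1$ and $F\in\{f,\bar f\}$ is centered. The difference is zero
in both cases, and the same argument applies at the other end. We may therefore
discard all diagrams with a neutral step.

\emph{Step 3: oscillating links.} The two ends of an oscillating link and their
neighbors are at most $8$ vertices, and these meet at most $32$ oscillating links.
So we can greedily choose $r\geq e_2/32$ disjoint oscillating links with no edge
between different ones. Fix the indices of all other vertices. Color the $m$ indices
independently and uniformly with $2r$ colors, one for each chosen vertex. The
indicator that the $2r$ remaining indices are distinct equals $(2r)^{2r}$ times the
probability that each has the color of its vertex.

For a fixed coloring, the sum over these indices is a product of $r$ bilinear forms.
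After dividing out the moduli of the edge factors, each is
$\sum u_jM_{jj'}u'_{j'}$ with $|u_j|,|u'_{j'}|\leq1$, where $\norm M=\sqrt n$ by
Lemma~\ref{lem:gauss}. The vectors $u,u'$ absorb the colors, the edges to fixed
vertices and the exclusion of fixed indices. Each form is at most $n^{3/2}$, whereas
\eqref{eq:trivial} counted $n^2$. Since $r\leq k$, for large $n$
\begin{equation}\label{eq:gain}
 |\mathcal I|\leq n^{1-e_1/4}(4k^2n^{-1/2})^r\leq n^{1-e_1/4-e_2/80}.
\end{equation}

\emph{Step 4: the remaining structure.} A vertex, and each of its positions, is
\emph{good} if the vertex is regular, has only regular neighbors and meets no
oscillating link. The irregular vertices have total degree at most $5e_1+8$. Hence
the vertices that are not good have total degree at most $25e_1+8e_2+40$. A good
vertex has no link of weight one. It has no link of weight four, because the diagram
is connected and contains special positions. So it has exactly two links, both flat.

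A position $s$ is \emph{turning} if $s-1$ and $s+1$ lie in the same vertex. The
position of a good single is turning. Otherwise each of its two links would contain
exactly one step, and hence a dashed step or a Gaussian edge. Its neighbors would
then be singles, and its steps neutral.

An arc of consecutive good positions contains at most one turning position. Indeed,
let $s$ be turning and $s,\dots,s+u$ good. We show by induction on $t=1,\dots,u$ that
$s-t$ and $s+t$ lie in one vertex and that $s+t$ is not turning. The first claim
holds for $t=1$. If it holds up to $t$, then $s-t,\dots,s+t$ are all good, so they do
not exhaust the cycle and $\{s-t,s+t\}$ is a double. Its two steps to $s\pm(t-1)$
lead to the same vertex and fill one link. Its other two steps therefore lead to its
other neighbor. This gives the second claim for $t$ and the first for $t+1$.

\emph{Mark} the vertices that are not good and those containing a turning position.
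There are no more maximal good arcs than positions that are not good. So the marked
vertices have total degree at most
\[
 \Delta=120(e_1+e_2+1).
\]
Unmarked vertices are doubles $\{s,s^*\}$. If $s$ and $s+1$ are both unmarked, then
$(s+1)^*=s^*\pm1$. To see this, note that the link containing the step from $s$ to
$s+1$ has a second step. As $s$ is not turning, that step joins $s^*$ to $s^*\pm1$.
As $s+1$ is not turning, $s^*\pm1\neq s+1$. Since $s\mapsto s^*$ is injective, the
sign is constant along each arc of unmarked positions.

\emph{Step 5: summation.} Apart from its blocks, a diagram is determined by the
marked positions and their partition, the dashed steps, the Gaussian edges, and one
partner and one sign for each maximal unmarked arc. For given $e_1,e_2$ there are at
most $k^{C\Delta}$ choices. There are at most $k+\Delta$ vertices, and consecutive
positions lie in different blocks. Going round the cycle, the blocks can thus be
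chosen in at most $L(L-1)^{k+\Delta}$ ways. If a vertex meets $u\leq2k$ dashed steps,
then $\norm{F_\alpha}_2=\sqrt{u!}$. So Lemma~\ref{lem:mehler} gives
$|c(\mu)|\leq k^{C\Delta}$. With \eqref{eq:gain} and $L\leq k$,
\[
 \E\tr WW^*\leq(L-1)^k\sum_{e_1,e_2\geq0}k^{C(e_1+e_2+1)}n^{1-e_1/4-e_2/80}.
\]
Since $k\leq\log^2n$, this proves \eqref{eq:moment}.
\end{proof}

\begin{prop}\label{prop:gap}
For every $L\geq2$, $\sigma_2^2\to t_L$ in probability.
\end{prop}
\begin{proof}
Let $f(w)=(\sgn w)^2$, let $D^{(l)}$ be the $l$th block of $D=\diag(f(X_j))$, and put
\[
 S_l\h=A_l^*D^{(l)}\overline{A_l\h},\qquad S=S_1+\dots+S_L .
\]
Each $S_l$ is antilinear and is a symmetric orthogonal involution of
$\C^n\simeq\R^{2n}$. It fixes $\x_0$ and preserves $\x_0^\perp$. From
$2(\im w)^2=|w|^2-\re w^2$ we get
\[
 \norm{\im(B\h)}^2=\tfrac12\norm\h^2-\tfrac1{2L}\re(\h^*S\h).
\]
As $S(i\h)=-iS\h$, the spectrum of $S$ on $\x_0^\perp$ is symmetric. So
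$\sigma_2^2=1/2+\lambda/(2L)$, where $\lambda$ is the largest eigenvalue there. We
must show that $\lambda\to2\sqrt{L-1}$.

For the upper bound we use the Ihara--Bass substitution. Suppose that
$S\h=\lambda\h$ with $0\neq\h\in\x_0^\perp$, and that $\lambda=\theta+(L-1)/\theta$
with $\theta>\sqrt{L-1}$. The vectors $\h_l=\theta S_l\h-\h$ are nonzero, lie in
$\x_0^\perp$, and satisfy
\[
 S_l\sum_{l'\neq l}\h_{l'}=S_l(\theta^2\h-\theta S_l\h)=\theta\h_l .
\]
The vector $\bm g=(A_l\h_l)_l$ has $V\bm g=U\bm g$, so
$D\overline{V\bm g}=\theta\bm g$. Lemma~\ref{lem:nb} gives the upper bound.

For the lower bound, expand the real trace of $S^{2r}$, with $r$ fixed, into words in
the $S_l$. The number of words that reduce to $I$ under $S_l^2=I$ is the number
$N_{2r}$ of closed walks of length $2r$ from the root of the $L$-regular tree. Any
other word is conjugate to one of positive even length in which cyclically adjacent
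letters differ. Its trace is $2\re Z$, where $Z$ is as in Lemma~\ref{lem:fixed},
$\Gamma$ is a cycle and $g_s\in\{f,\bar f\}$. That lemma, applied to two disjoint
cycles, gives $\E|Z|^2=O(1)$. Hence
\[
 \lambda^{2r}\geq\frac{\tr S^{2r}-2L^{2r}}{2n}\longrightarrow N_{2r}
\]
in probability. Finally $N_{2r}^{1/(2r)}\to2\sqrt{L-1}$ as
$r\to\infty$~\cite{Kesten}.
\end{proof}

It remains to pass from the gap to the rate. The reduction to $2\times2$ blocks and
the optimization over $\beta$ below are known calculations; see~\cite{FZ,SL}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Part (a) is Proposition~\ref{prop:gap}. Both roots of \eqref{eq:char} have modulus at
most $R>0$ if and only if
\[
 \beta t\leq R^2\quad\text{and}\quad(1-\beta+2\beta t)R\leq R^2+\beta t .
\]
These conditions are strict at $R=1$, so $\rho<1$. They are affine in $t$ and hold at
$t=0$ for $R\geq\beta$, so $\rho$ is nondecreasing in $t$. It is also continuous.

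Let $P_T$ be the real orthogonal projection onto $\{i\bm u\circ\sgn\y_0:\bm u\in\R^m\}$.
Since $\sgn(1+w)=1+i\im w+O(|w|^2)$,
\begin{equation}\label{eq:lin}
 \mathcal R_\beta(\y_0+\bm v)=\y_0+J\bm v+O(\norm{\bm v}^2/b_{\min}),\qquad
 J=\beta Q+\bigl(P_1-(2\beta-1)Q\bigr)P_T .
\end{equation}
By the principal angle decomposition, $\R^{2m}$ is an orthogonal sum of lines and
planes invariant under both $P_1$ and $P_T$. On a plane, in a suitable orthonormal
basis,
\[
 P_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
 P_T=\begin{bmatrix}c^2&cs\\cs&s^2\end{bmatrix},\quad
 J=\begin{bmatrix}c^2&cs\\(1-2\beta)cs&\beta+(1-2\beta)s^2\end{bmatrix}.
\]
Here $c^2+s^2=1$, and $t=c^2$ runs over the eigenvalues in $(0,1)$ of the quadratic
form $\norm{\im(B\h)}^2$. By (a) we may assume $0<\sigma_2<1$, so the largest such $t$
is $\sigma_2^2$. The characteristic equation of this block is \eqref{eq:char}. On the
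line $i\R\y_0$ we have $J=1$. On the other lines $J$ is $0$, $1-\beta$ or $\beta$,
and $\beta$ occurs because $\dim(\ker P_1\cap\ker P_T)\geq m-2n>0$. So the
restriction $J_0$ of $J$ to the orthogonal complement of $i\R\y_0$ has spectral radius
$\rho=\rho(\beta,\sigma_2^2)$, and w.h.p.\ $|\rho-\rho_L(\beta)|\leq\epsilon/2$.

Each block has norm at most $2$, so its triangular form gives
$\norm{J_0^q}\leq\rho^q+2q\rho^{q-1}$. As $1/2\leq\rho<1$, this is at most
$\frac12(\rho+\epsilon/2)^q$ for some $q$ depending only on $\epsilon$. After a change
of global phase, $\bm v=\y_1-\y_0$ is orthogonal to $i\R\y_0$ and has norm
$\dist(\y_1,\y_0)$. Applying \eqref{eq:lin} $q$ times gives
\[
 \dist(\y_{q+1},\y_0)\leq(\rho+\epsilon/2)^q\dist(\y_1,\y_0)
 \quad\text{if }\norm{\bm v}\leq c_\epsilon b_{\min},
\]
and the intermediate distances are at most $C_\epsilon\norm{\bm v}$. Since
$\mathbb P(|\xi|\leq u)\leq u^2$, w.h.p.\ $b_{\min}\geq(Ln\log n)^{-1/2}$ and
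$\norm{\x_0}/(n\log n)\leq c_\epsilon b_{\min}$. Iteration proves the bound in (b).
Conversely, suppose that such a bound holds near $\y_0$ with a constant $C'$ and a
rate $\eta$. Letting $\bm v\to0$ with $k$ fixed gives $\norm{J_0^k}\leq C'\eta^k$, so
$\eta\geq\rho>\rho_L(\beta)-\epsilon$.

For $t=t_L$ we have $c=(\sqrt{L-1}+1)/\sqrt{2L}$ and $s=(\sqrt{L-1}-1)/\sqrt{2L}$, so
$\beta_L=(c+s)^{-2}$. At $\beta_L$, equation \eqref{eq:char} has the double root
$z_*=c/(c+s)=(1+1/\sqrt{L-1})/2\geq\beta_L$. For $\beta>\beta_L$, the product of the
roots exceeds $z_*^2$. The value of the polynomial at $z_*$ is affine in $\beta$,
negative at $\beta=0$ and zero at $\beta_L$. So for $\beta<\beta_L$ there is a root
above $z_*$. This identifies the minimum.

Finally, the transform oversampled by a factor $r$ is a multiple of the stack of the
unitary matrices $\Phi M_{\bm s}$, $\bm s\in\{0,\dots,r-1\}^\nu$, where $M_{\bm s}$
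multiplies by $\exp(-2\pi i\,\bm s\cdot\bm n/(rN))$. The form $\norm{\im(B\h)}^2$ is
then the average of the forms of model \eqref{eq:model} for the objects
$M_{\bm s}\x_0$, evaluated at $M_{\bm s}\h$. Each of these objects is standard
Gaussian, so $\sigma_2^2\leq t_L+o(1)$ in probability. The argument for the upper bound
in (b) applies unchanged, with $b_{\min}$ smaller by a constant factor.
\end{proof}

\section{Basin of attraction and the proof of Theorem~\ref{thm:basin}}\label{sec:basin}

In a ball of constant relative radius, many coordinates of an iterate can vanish or
have the wrong phase, and \eqref{eq:lin} is of no use. We bound the error of $P_2$
coordinate by coordinate, and treat separately the small measurements and the large
coordinates of the perturbation. The first lemma will handle the small measurements.

\begin{lem}\label{lem:signs}
Let $\varphi$ be even, with $\varphi=\pm1$ almost everywhere and
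$\E\varphi(\xi)=0$. Put $T_\varphi=G^*\diag(\varphi(X_j))G$. Then w.h.p.\
$|\h^*T_\varphi\h|\leq3\sqrt L\norm\h^2$ for all $\h\in\x_0^\perp$.
\end{lem}
\begin{proof}
Let $D=\diag(\varphi(X_j))$ and $t=1/(2\sqrt L)$. By Lemma~\ref{lem:nb}, w.h.p.\
$D+sV=D(I+sDV)$ is invertible for $0\leq s\leq t$. So $D+tV$ has the same inertia as
$D$, and so does $D-tI$. Let $\Pi$ be the projection onto $\x_0^\perp$. The block
diagonal part of $XX^*$ dominates $XX^*/L$, by the Cauchy--Schwarz inequality. Hence,
w.h.p.,
\[
 V+I\succeq G\Pi G^*+\Bigl(\frac1{\norm{\x_0}^2}-\frac{1-1/L}{n}\Bigr)XX^*
 \succeq G\Pi G^* .
\]
For $0\leq s\leq t$, the matrix $D-tI+sG\Pi G^*$ therefore lies between $D-tI$ and
$D+tV$, and is invertible by monotonicity of eigenvalues. So
$I+s\Pi G^*(D-tI)^{-1}G\Pi$ is invertible for all these $s$, and thus positive
definite. Take $s=t$ and use $(D-tI)^{-1}=(D+tI)/(1-t^2)$. This gives
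$\h^*T_\varphi\h\geq-(1/t+Lt)\norm\h^2\geq-3\sqrt L\norm\h^2$ on $\x_0^\perp$. Apply
the same argument to $-\varphi$.
\end{proof}

The next lemma handles the large coordinates. Its trivial bound is $L\norm\h^2$. The
gain arises because, up to a small part of the energy, the large coordinates in one
pattern can be predicted from a short list of coordinates in the others. The proof
combines matching pursuit~\cite{MZ} with Maurey's sampling argument~\cite{Pisier},
which is also used in proofs of restricted isometry bounds~\cite{RV}.

\begin{lem}\label{lem:sparse}
Let $\tau>0$, and let $\Theta:\C^2\to\R$ be measurable. Suppose that
$\E\Theta(\xi,H)=0$ for all $H$, that $\Theta(w,H)=0$ for $|H|\leq\tau$, and that
\[
 |\Theta(w,H)-\Theta(w,H')|\leq(|H|+|H'|)\,|H-H'| .
\]
There is $\delta=\delta(L,\tau)\in(0,1]$ such that, w.h.p.,
\[
 \sum_j\Theta\bigl(X_j,(G\h)_j\bigr)\leq CL^{2/3}\norm\h^2
 \qquad\text{for all }\h\text{ with }\norm\h^2\leq\delta n .
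\]
\end{lem}
\begin{proof}
Put $\eta=L^{-1/3}/12$ and $H=G\h$. Let $\lambda$ run over
$\tau,2\tau,4\tau,\dots$. A piecewise linear partition of unity in the modulus of the
second variable gives $\Theta=\sum_\lambda\Theta_\lambda$, where $\Theta_\lambda$
vanishes unless this modulus lies in $(\lambda/2,2\lambda)$. Each $\Theta_\lambda$ is
centered, bounded by $4\lambda^2$, and $C\lambda$-Lipschitz in the second variable.
Since $|H_j|\leq\sqrt n$, only $O(\log n)$ values of $\lambda$ matter.

\emph{Step 1: a small net.} Let $s$ be an integer with $\eta\sqrt n\leq s\leq n/2$,
and let $\bm w\in\C^m$ have $\norm{\bm w}_1\leq s$. Then $\bm w$ is the mean of a
random vector with values among the $4m+1$ points $0,\pm2s\bm e_j,\pm2is\bm e_j$. Let
$\bm w'$ be the average of
\[
 k=\lceil16s^2\eta^{-2}n^{-1}\log(4m/s)\rceil
\]
independent copies. The entries of $U$ have modulus at most $n^{-1/2}$, so
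Hoeffding's inequality gives
\[
 \mathbb P\bigl(|(U\bm w-U\bm w')_j|>\eta\bigr)\leq4e^{-k\eta^2n/(16s^2)}\leq s/m .
\]
Let $\mathcal Z_s$ be the image under $U$ of the set of all averages of $k$ such
points. This set does not depend on $\x_0$. For every $\bm w$ as above it contains a
$\bm z$ with $|(U\bm w)_j-z_j|\leq\eta$ for all but at most $s$ indices. Moreover
\[
 \log|\mathcal Z_s|\leq\log\binom{4m+k}{k}\leq C_L\frac{s^2}{n}\log^2\frac ns .
\]
Choose $\delta'=\delta'(L)\leq1/2$ so that this is at most $\eta s/(16L)$ for
$s\leq\delta'n$.

\emph{Step 2: concentration on the net.} Fix $\lambda$ and $\bm z\in\mathcal Z_s$,
and let $M_l$ count the indices in block $l$ with $|z_j|>1/2$. The sum of
$\Theta_\lambda(X_j,\lambda z_j)$ over this block has at most $M_l$ nonzero terms,
which are independent and centered. By Hoeffding's inequality it exceeds
$\lambda^2(\eta M_l+s/L)$ with probability at most $e^{-\eta s/(8L)}$. A union bound
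shows that w.h.p.
\begin{equation}\label{eq:net}
 \sum_j\Theta_\lambda(X_j,\lambda z_j)\leq
 \lambda^2\bigl(\eta\,\#\{j:|z_j|>1/2\}+s\bigr)
\end{equation}
for all relevant $\lambda$, all $\eta\sqrt n\leq s\leq\delta'n$ and all
$\bm z\in\mathcal Z_s$. The rest of the proof is deterministic.

\emph{Step 3: matching pursuit.} Start from $\h_0=\h$. Given $\h_t$, let
$c_t=(G\h_t)_{j_t}$ be a coordinate of largest modulus, and put
$\h_{t+1}=\h_t-c_tG^*\bm e_{j_t}$. The rows of $G$ are unit vectors, so
$\sum_t|c_t|^2\leq\norm\h^2$. Let $\bm w_\lambda$ be the sum of the $c_t\bm e_{j_t}$
before the first time that $|c_t|\leq\eta\lambda$, and let
$s_\lambda=\norm{\bm w_\lambda}_1/\lambda$. Then
\begin{equation}\label{eq:mp}
 \norm{H-\bm w_\lambda-U\bm w_\lambda}_\infty\leq\eta\lambda,\qquad
 \sum_\lambda\lambda^2s_\lambda\leq\sum_t|c_t|\sum_{\lambda<|c_t|/\eta}\lambda
 \leq\frac{2\norm\h^2}{\eta}.
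\end{equation}
With $\delta=\min(1,\eta\tau^2\delta'/4)$, this gives $s_\lambda\leq\delta'n/2$.

\emph{Step 4: comparison.} If $s_\lambda>\eta\sqrt n$, take
$s=\lceil s_\lambda\rceil\leq2s_\lambda$ and the point $\bm z\in\mathcal Z_s$ that
Step~1 gives for $\bm w_\lambda/\lambda$. Otherwise
$\norm{U\bm w_\lambda}_\infty\leq\eta\lambda$, and we take $\bm z=0$ and $s=0$, for
which \eqref{eq:net} is trivial. At most $s_\lambda/\eta$ entries of $\bm w_\lambda$
exceed $\eta\lambda$ in modulus. So, outside a set of at most $3s_\lambda/\eta$
indices,
\[
 |H_j-\lambda z_j|\leq3\eta\lambda\leq\lambda/4 .
\]
Outside this set, if $|H_j|\leq\lambda/4$, then $|z_j|\leq1/2$ and $\Theta_\lambda$
vanishes at both $H_j$ and $\lambda z_j$. With $N_\lambda=\#\{j:|H_j|>\lambda/4\}$,
inequality \eqref{eq:net} and the bounds on $\Theta_\lambda$ give
\[
 \sum_j\Theta_\lambda(X_j,H_j)\leq C\lambda^2(\eta N_\lambda+s_\lambda/\eta).
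\]
We have $\sum_\lambda\lambda^2N_\lambda\leq22\norm H^2=22L\norm\h^2$. By
\eqref{eq:mp}, the total is at most
$C(\eta L+\eta^{-2})\norm\h^2\leq CL^{2/3}\norm\h^2$.
\end{proof}

We now construct the function to which this lemma is applied.

\begin{lem}\label{lem:psi}
There are constants $K\geq10^4$, $w_0>0$ and a function $\psi:\C\to[0,\infty)$ such
that
\begin{itemize}
\item[(i)] $|\sgn(1+w+\zeta)-1|^2\leq\psi(w)+K|\zeta|^2$ for all $w,\zeta$;
\item[(ii)] $\psi(w)\leq8|w|^2$ and $|\psi(w)-\psi(w')|\leq3K(|w|+|w'|)|w-w'|$;
\item[(iii)] $\psi(w)\leq(\im w)^2+0.1|w|^2$ for $|w|\leq w_0$;
\item[(iv)] the mean of $\psi$ on each circle $|w|=r$ is at most $0.9r^2$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\kappa(w)=|\sgn(1+w)-1|^2$ for $w\neq-1$, and $\kappa(-1)=4$. This function is
upper semicontinuous, is at most $4\min(1,|w|^2)$, and equals $(\im w)^2+O(|w|^3)$
near zero.

Its mean on $|w|=r$ is at most $7r^2/8$. For $r\leq1$, use
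$\kappa(w)\leq(\arg(1+w))^2$. By Parseval's identity the mean of the right side is
$\frac12\sum_{j\geq1}r^{2j}/j^2\leq\pi^2r^2/12$. For $r>1$, the mean of
$\re\sgn(1+w)$ is the derivative at $t=1$ of the mean of $|t+w|$, which is
$r\sum_{j\geq0}\binom{1/2}{j}^2(t/r)^{2j}$. Keeping $j=1,2$, the mean of $\kappa$ is
at most $2-1/r-1/(8r^3)$. This is at most $7r^2/8$, because $2s^2-s^3-s^5/8$
increases on $[0,1]$.

For $K\geq10^4$ put $\psi_K(w)=\max_\zeta\{\kappa(w+\zeta)-K|\zeta|^2\}$. Then (i)
holds. Since $\kappa(w+\zeta)\leq8|w|^2+8|\zeta|^2$, we have
$0\leq\psi_K(w)\leq\min(4,8|w|^2)$, and a maximizer satisfies
$(K-8)|\zeta|^2\leq8|w|^2$. In particular $|\zeta|\leq0.03|w|$, which gives (iii) with
$w_0<1$ independent of $K$. Testing $\psi_K(w')$ with $\zeta+w-w'$ gives the rest of
(ii).

Property (iv) is now clear for $r\leq w_0$ and for $r\geq3$. As $K\to\infty$, the
continuous functions $\psi_K$ decrease pointwise to $\kappa$. So the sets of
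$r\in[w_0,3]$ at which the mean of $\psi_K$ is at least $0.9r^2$ are compact and
nested, with empty intersection. One of them is empty, and we take that $K$.
\end{proof}

\begin{prop}\label{prop:contract}
There are absolute constants $L_1$ and $r_0>0$ such that, for $L\geq L_1$, w.h.p.
\[
 \norm{P_2(\y_0+A\h+\bm u)-\y_0}^2\leq0.95\norm\h^2+K\norm{\bm u}^2
\]
for all $\bm u\in\C^m$ and all $\h$ with $\im(\x_0^*\h)=0$ and
$\norm\h\leq r_0\norm{\x_0}$.
\end{prop}
\begin{proof}
Let $H=G\h$. By Lemma~\ref{lem:psi}(i), it suffices to show that
\begin{equation}\label{eq:goal}
 \sum_j|X_j|^2\psi(H_j/X_j)\leq0.95\norm H^2 .
\end{equation}

Define $r_1$ by $\mathbb P(|\xi|\leq r_1)=2^{-13}$, so that $r_1^2\leq2^{-12}$. Write
the first $13$ binary digits of the uniform variable $1-e^{-|\xi|^2}$ as independent
signs $\varphi_1,\dots,\varphi_{13}$, with $+1$ for the digit zero. The indicator of
$|w|\leq r_1$ is $\prod_p(1+\varphi_p)/2$ almost everywhere. Apply
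Lemma~\ref{lem:signs} to each nonconstant product in its expansion. For
$\h\in\x_0^\perp$, the sum of $|H_j|^2$ over $|X_j|\leq r_1$ is then at most
$(2^{-13}+3/\sqrt L)\norm H^2$. For $\h\in\C\x_0$ it is at most $2r_1^2\norm H^2$,
provided that $\norm{\x_0}^2\geq n/2$. Hence, w.h.p.,
\begin{equation}\label{eq:small}
 \sum_{|X_j|\leq r_1}|H_j|^2\leq(2^{-10}+6/\sqrt L)\norm H^2\qquad\text{for all }\h .
\end{equation}

Put $\tau=w_0r_1/2$. Let $\chi$ be $0$ on $[0,\tau]$, $1$ on $[2\tau,\infty)$ and
linear in between. For $w,z\in\C$, with the value zero at $w=0$, define
\begin{align*}
 \Lambda(w,z)&=|w|^2\bigl(\psi(z/w)-(\im(z/w))^2\bigr),\\
 \Theta(w,z)&=\chi(|z|)\bigl(\Lambda(w,z)-\E\Lambda(\xi,z)\bigr).
\end{align*}
The phase of $\xi$ is uniform, so (iv) gives $\E\Lambda(\xi,z)\leq0.4|z|^2$. If
$\chi(|z|)<1$ and $|w|>r_1$, then (iii) gives $\Lambda\leq0.1|z|^2$. In all cases
$\Lambda\leq8|z|^2$. Therefore
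\[
 \sum_j|X_j|^2\psi(H_j/X_j)\leq(\sigma_2^2+0.4)\norm H^2
 +8\sum_{|X_j|\leq r_1}|H_j|^2+\sum_j\Theta(X_j,H_j).
\]
By (ii), $\Theta/(CK)$ satisfies the hypotheses of Lemma~\ref{lem:sparse}. Combine that
lemma with Proposition~\ref{prop:gap} and \eqref{eq:small}. For
$\norm\h^2\leq\delta(L,\tau)n$, the right side is at most
$(0.9+2^{-7}+CL^{-1/3})\norm H^2$. This gives \eqref{eq:goal} once $L\geq L_1$.

To make the radius independent of $L$, split the patterns into groups with sizes in
$[L_1,2L_1)$. Each group is an instance of \eqref{eq:model}, and \eqref{eq:goal} is
additive over groups. So it holds for $\norm\h^2\leq\delta_0n$, where
$\delta_0=\min_{L_1\leq L<2L_1}\delta(L,\tau)$. Take $r_0=\sqrt{\delta_0/2}$ and use
$\norm{\x_0}^2\leq2n$.
\end{proof}

The vector in Theorem~\ref{thm:basin}(b) is a version of the null initialization of
Chen, Fannjiang and Liu~\cite{CFL}. We need only a rough bound for it.

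\begin{lem}\label{lem:init}
W.h.p.\ that vector satisfies $\dist(\x_1,\x_0)\leq6L^{-1/4}\norm{\x_0}$.
\end{lem}
\begin{proof}
Let $\bm z=\x_0/\norm{\x_0}$, $\ell=\log2$ and $\varphi(w)=\sgn(|w|^2-\ell)$. Then
$\E\varphi(\xi)=0$ and $\E\varphi(\xi)|\xi|^2=\ell$. The function
$g(w)=(\varphi(w)-\ell)w$ is odd and orthogonal to $w$ and $\bar w$, so
$\widehat g(p,p')=0$ for $p+p'<3$. Also $\norm g_2^2=1-\ell^2$. With
$\bm g=(g(X_j))_j$,
\[
 \norm{T_\varphi\x_0-L\ell\x_0}^2=\norm{G^*\bm g}^2=\norm{\bm g}^2+\bm g^*U\bm g .
\]
The law of large numbers in each block gives $\norm{\bm g}^2/m\to1-\ell^2$.
Lemma~\ref{lem:fixed}, for two disjoint steps, gives $\E|\bm g^*U\bm g|^2=O(n)$. So
w.h.p.\ $\norm{T_\varphi\bm z-L\ell\bm z}\leq\sqrt L$, and by Lemma~\ref{lem:signs}
\begin{equation}\label{eq:spike}
 \norm{T_\varphi/L-\ell\bm z\bm z^*}\leq5/\sqrt L .
\end{equation}

Let $T(t)$ be the matrix \eqref{eq:init} with threshold $t$ in place of $\ell$. It
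depends only on $\bm z$ and $t$, it is nonincreasing in $t$, and
$T_\varphi/L=T(n\ell/\norm{\x_0}^2)$. The norm $\norm{\x_0}$ is independent of
$\bm z$, and lies on each side of $\sqrt n$ with probability tending to $1/2$. So for
most $\bm z$ there are $t_-\leq\ell\leq t_+$ such that both $T(t_\pm)$ satisfy the
bound \eqref{eq:spike}. By monotonicity $T(\ell)$ does too. A leading unit eigenvector
$\bm z'$ of $T(\ell)$ then has $\ell|\bm z^*\bm z'|^2\geq\ell-10/\sqrt L$, so
$\dist(\bm z',\bm z)^2\leq30/\sqrt L$. Finally $\norm{\bm b}=\norm{\x_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Define $\beta_0>1/2$ by $10K(2\beta_0-1)^2=1$, so that $\beta_0<0.6$. Choose
$L_0\geq L_1$ with $\beta_{L_0}\leq\beta_0$ and $6L_0^{-1/4}\leq r_0$. Part (b) is then
Lemma~\ref{lem:init}. For (a), put
\[
 \mathcal E(\y)^2=\dist(A^*\y,\x_0)^2+5K\norm{Q\y}^2 ,
\]
and suppose that $\mathcal E(\y)\leq r_0\norm{\x_0}$. After a change of global phase,
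$\y=\y_0+A\h+\bm u$ with $\bm u=Q\y$, $\norm\h=\dist(A^*\y,\x_0)$ and
$\im(\x_0^*\h)=0$. Let $\bm v=P_2\y-\y_0$. By \eqref{eq:raar},
\[
 \mathcal R_\beta(\y)=\y_0+P_1\bm v+\beta\bm u-(2\beta-1)Q\bm v .
\]
Using Proposition~\ref{prop:contract} in the second line,
\begin{align*}
 \mathcal E(\mathcal R_\beta(\y))^2
 &\leq\norm{P_1\bm v}^2+10K(2\beta-1)^2\norm{Q\bm v}^2+10K\beta^2\norm{\bm u}^2\\
 &\leq\norm{\bm v}^2+3.6K\norm{\bm u}^2
 \leq0.95\norm\h^2+4.6K\norm{\bm u}^2\leq0.95\,\mathcal E(\y)^2 .
\end{align*}
Replacing $\bm b$ by $\tilde{\bm b}$ adds $P_1\bm v'-(2\beta-1)Q\bm v'$ to the next
iterate, where $\bm v'=(\tilde{\bm b}-\bm b)\circ\sgn\y$. Since $5K(2\beta-1)^2\leq1$,
this increases $\mathcal E$ by at most $\norm{\tilde{\bm b}-\bm b}$. Thus
\[
 \mathcal E(\y_{k+1})\leq0.98\,\mathcal E(\y_k)+\norm{\tilde{\bm b}-\bm b}
\]
as long as $\mathcal E(\y_k)\leq r_0\norm{\x_0}$. As
$\mathcal E(\y_1)=\dist(\x_1,\x_0)$, induction gives
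\[
 \mathcal E(\y_k)\leq0.98^{\,k-1}\dist(\x_1,\x_0)+50\norm{\tilde{\bm b}-\bm b}
 \leq r_0\norm{\x_0}
\]
for all $k$, which proves (a).
\end{proof}

\begin{remark}
We have $\dist(\y_k,\y_0)\leq\mathcal E(\y_k)$. With exact data, the iterates of
Theorem~\ref{thm:basin} therefore enter the neighborhood of Theorem~\ref{thm:rate}
after $O(\log n)$ steps. From then on any fixed $\beta\in[1/2,1)$ may be used, with
rate $\rho_L(\beta)+\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For most complex objects, three deterministic quadratic phase shifts give RAAR a rate
independent of the number of pixels, and the rate and the best relaxation parameter are
explicit functions of the number of patterns. With a larger constant number of
patterns, the basin and the noise bound are independent of the number of pixels too.
From the spectral initialization, relative error $\epsilon$ is then reached in
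$O(\log(1/\epsilon))$ iterations of $O(n\log n)$ operations each.

The constants in Theorem~\ref{thm:basin} are not optimized: $L_0$ is large and
$\beta_0$ is close to $1/2$. The values $\beta=0.8$ and $0.9$ recommended in~\cite{LZ}
are covered by Theorem~\ref{thm:rate} and by the last remark, but we have not proved a
basin of constant radius for them. Our results also leave open the oversampled one- and
two-pattern setups of~\cite{LZ}, phase shifts other than \eqref{eq:model}, and special
classes of objects such as real images.

\end{document}
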